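# A FIXED-PARAMETER ALGORITHM FOR THE KNAPSACK PROBLEM WITH A CONVEX OBJECTIVE OF BOUNDED ASYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We maximize a convex function over the integer solutions of a knapsack inequality without generating all vertices of the knapsack polytope. The function is assumed differentiable, integer-valued on the feasible points, and exactly computable together with its gradient. If its Bregman divergence is symmetric up to a given factor $\kappa\ge2$, the running time is $n^{O(n)}(\log\kappa)^{n-1}L^{O(1)}$, where $n$ is the dimension and $L$ the input length. For a convex polynomial of any degree $d$ this gives $n^{O(n)}(dL)^{O(1)}$, whereas the exponent of $L$ in vertex generation grows with $n$.

The algorithm rests on a bound that does not involve the knapsack coefficients. In particular, a strictly convex polynomial of degree $d$ has at most $n^{O(n)}(\log d)^{n-1}$ optimal solutions. For fixed $n$ this order is attained, and deterministic oracle algorithms need $\Omega((\log\kappa)^{n-1})$ evaluations. The algorithm extends to polytopes with $m$ inequalities at the cost of a factor $m^{\lfloor n/2\rfloor}$.

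**Keywords:** Knapsack polytope, convex maximization, Bregman divergence, fixed-parameter algorithm.

## 1. INTRODUCTION

The Convex Knapsack Problem

$$\text{(CKP)}\qquad \max f(x)\quad\text{subject to}\quad ax\le b,\ \ x\ge0,\ \ x\in\mathbb Z^n$$

has positive integer data $a=(a_1,\dots,a_n)$, $b$ and a convex objective $f$. It is the basic case of concave integer minimization. We write $L$ for the input length and put $Q=4b/\min_j a_j$.

For linear $f$, Lenstra's method [16], as improved by Kannan [15], takes time $n^{O(n)}L^{O(1)}$. The exponent of $L$ is an absolute constant, and such algorithms are called fixed-parameter algorithms. Similar ones *minimize* convex polynomials [14].

Maximization has been treated differently. The maximum is attained at a vertex of the knapsack polytope, the convex hull of the feasible points, so one generates all the vertices. Brimkov [5], refining the method of Hayes and Larman [11], solves (CKP) in this way with $O((\log Q)^{n-1})$ integer linear programs for fixed $n$. For general polytopes see [6] and [10]. There can really be that many vertices, so the exponent of $L$ in any such method grows with $n$.

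Recent exact algorithms share this feature. For $m$ inequalities whose matrix entries have length $\varphi$, Ari and Hildebrand [1] maximize a convex function in time $n^{O(n)}m^{O(n)}\varphi^{O(n)}L^{O(1)}$. In [2] they obtain a bound of the same form for arbitrary quadratic objectives. Lokshtanov's algorithm for quadratic objectives [17] takes the magnitude of the coefficients as a further parameter. With many inequalities, maximizing a convex quadratic is W[1]-hard in $n$ [12]. For approximation schemes see [7] and [13].

We show that the quantity which must be raised to the power $n-1$ depends only on the objective. For a differentiable convex function let

$$D(x,y)=f(x)-f(y)-\nabla f(y)(x-y)$$

be its Bregman divergence. We say that $f$ has *asymmetry at most $\kappa$* on a convex set if, for all its points $x,y$,

$$D(x,y)\le\kappa D(y,x).\tag{1}$$

A convex polynomial of degree $d$ has asymmetry at most $d^2$. A smooth strongly convex function has asymmetry at most its condition number.

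The main result (Theorem 3, in the last section) solves (CKP) in time $n^{O(n)}(\log\kappa)^{n-1}L^{O(1)}$. It assumes that $\kappa$ is given, that $f$ is integer-valued on the feasible points, and that $f$ and $\nabla f$ can be evaluated exactly. For polynomials the time is $n^{O(n)}(dL)^{O(1)}$, so even the degree need not be a parameter. Convexity is required only on the continuous feasible region. It is assumed, not tested.

The underlying fact (Section 2.2) is that a strictly convex objective satisfying (1) has at most $n^{O(n)}(\log\kappa)^{n-1}$ optimal solutions, however large $a$ and $b$ are. The exponent $n-1$ is best possible. Nothing is gained when $\kappa$ is a power of $Q$, as for $-\sum_j\sqrt{1+x_j}$. For arbitrary Lipschitz convex objectives we obtain only an approximation result (Corollary 4).

Boxes with geometrically growing sides, and the reflection of one integer point in another, come from Shevchenko [20] and Hayes and Larman [11]. Morgan [19] and Brimkov [5] showed that many of the boxes can be skipped. Our new step is Lemma 5(b). It lets the objective select the boxes one coordinate at a time, with a number of choices that does not depend on $Q$.

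## 2. OPTIMAL POINTS OF THE KNAPSACK POLYTOPE

We first collect the facts needed about convex functions and integer points, and then bound the number of optimal solutions from both sides.

### 2.1. Definitions and Subsidiary Results

Throughout, $n\ge2$ and $\kappa\ge2$, and $\log$ has base 2. Let $P\subset\mathbb R^n$ be an $n$-dimensional simplex containing an integer point. Its barycentric coordinates $s_0,\dots,s_n$ are affine functions with sum 1, and $P=\{x:s_i(x)\ge0\text{ for all }i\}$. For (CKP),

$$s_0(x)=1-\frac{ax}{b},\qquad s_j(x)=\frac{a_jx_j}{b}\quad(j=1,\dots,n).$$

The points of $P\cap\mathbb Z^n$ are called *feasible*, and $P_Z$ is their convex hull.

The function $f$ is differentiable near $P$ and convex on $P$. Thus $D(x,y)$ is nonnegative on $P\times P$ and convex in $x$. The least constant in (1) is the reciprocal of the symmetry coefficient of [3].

**LEMMA 1.** *(a) If $f$ is a polynomial of degree at most $d$, then it has asymmetry at most $d^2$ on $P$.*

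*(b) Suppose that on every segment of $P$, traversed at unit speed, $f$ is $C^1$ and piecewise $C^2$, with second derivative between $\mu>0$ and $\kappa\mu$. Then $f$ has asymmetry at most $\kappa$.*

**PROOF.** (a) The polynomial $h(t)=D(y+t(x-y),y)$ satisfies $0\le h\le h(1)=D(x,y)$ on $[0,1]$. Markov's inequality [4] states that $|p'|\le2d^2\max|p|$ on $[0,1]$ for every polynomial $p$ of degree at most $d$. Applied to $h-h(1)/2$, it gives $h'(1)\le d^2h(1)$. Hence $D(y,x)=h'(1)-h(1)\le d^2D(x,y)$.

(b) Both divergences lie between $\mu\|x-y\|^2/2$ and $\kappa\mu\|x-y\|^2/2$. ∎

From now on $f$ satisfies (1) on $P$. Estimates like the next one are familiar from the engulfing property of convex functions [8].

**LEMMA 2.** *If $x,y,u\in P$, $D(x,u)\le r$ and $D(y,u)\le r$, then $D(x,y)\le5\kappa r$.*

**PROOF.** The convex function $h(t)=D(y+t(x-y),u)$ maps $[0,1]$ into $[0,r]$. It differs from $f$ on this segment by an affine function, so it has the same divergences. Let $w=(x+y)/2$. By convexity $\tfrac12h'(\tfrac12)\le h(1)-h(\tfrac12)\le r$, and therefore

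$$D(y,w)=h(0)-h(\tfrac12)+\tfrac12h'(\tfrac12)\le2r.$$

By (1), $D(w,y)=h(\tfrac12)-h(0)-\tfrac12h'(0)\le2\kappa r$. Thus

$$D(x,y)=2D(w,y)+h(0)+h(1)-2h(\tfrac12)\le4\kappa r+2r\le5\kappa r.\qquad∎$$

To an optimal solution $x^*$ we attach its *gap function*

$$e(x)=\nabla f(x^*)(x^*-x)=\bigl(f(x^*)-f(x)\bigr)+D(x,x^*).\tag{2}$$

It is affine and vanishes at $x^*$. At a feasible point both terms on the right are nonnegative, so $e\ge0$ on $P_Z$.

An algorithm does not know $e$. It can, however, describe the convex sets

$$K(u,\rho)=\{x\in P:\ D(x,u)\le\kappa\rho,\ \ |\nabla f(u)(x-u)|\le\kappa\rho\}.$$

**LEMMA 3.** *If $u$ is feasible and $e(u)\le\rho$, then $x^*\in K(u,\rho)$, and $|e|\le6\kappa^2\rho$ on $K(u,\rho)$.*

**PROOF.** By (2), both $f(x^*)-f(u)$ and $D(u,x^*)$ lie in $[0,\rho]$. Hence $D(x^*,u)\le\kappa\rho$ and

$$\nabla f(u)(x^*-u)=f(x^*)-f(u)-D(x^*,u)\in[-\kappa\rho,\rho].$$

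This proves the first claim.

For $x\in K(u,\rho)$ we have $-\kappa\rho\le f(x)-f(u)\le2\kappa\rho$, and Lemma 2 gives $D(x,x^*)\le5\kappa^2\rho$. By (2),

$$-2\kappa\rho\le e(x)\le(1+\kappa+5\kappa^2)\rho\le6\kappa^2\rho.\qquad∎$$

The next lemma is the usual rounding argument.

**LEMMA 4.** *Let $Y$ be a nonempty set of feasible points, and put $\omega_i=\max_Ys_i-\min_Ys_i$. If $p\in\operatorname{aff}Y$ and $s_i(p)\ge n\omega_i$ for all $i$, then $p\in P_Z$.*

**PROOF.** Write $p=y_0+\sum_{l=1}^r\lambda_l(y_l-y_0)$ with $y_0,\dots,y_r\in Y$ and $r\le n$. Then $p$ is a convex combination of the integer points obtained by rounding each $\lambda_l$ up or down. At each of them $s_i\ge s_i(p)-n\omega_i\ge0$ for all $i$. ∎

Put $q=1+1/(n+2)$. A *box* is a set

$$B=\{x\in P\cap H:\ t_i\le s_i(x)\le qt_i\ \text{ for }i\in I\},$$

specified by an affine subspace $H$, a nonempty set $I\subset\{0,\dots,n\}$ and numbers $t_i>0$. The indices outside $I$ are *free*. They form a set $J$ with $|J|\le n$.

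For a nonempty set $X\subset B\cap\mathbb Z^n$ and a number $M\ge n(n+1)$, define

$$\sigma_j=\max_{x\in X}s_j(x)\quad(j\in J),\qquad Y=\{x\in X:\ s_j(x)\le\sigma_j/M\ \text{ for all }j\in J\}.\tag{3}$$

**LEMMA 5.** *Let $x^*\in X$, and let $e$ be any affine function with $e(x^*)=0$ and $e\ge0$ on $P_Z$.*

*(a) If $J=\{j\}$ and $z$ minimizes $s_j$ on $X$, then $e(z)=0$.*

*(b) If $\operatorname{aff}Y=\operatorname{aff}X$, then every $z\in Y$ satisfies*

$$e(z)\le\frac{n(n+1)}{M}\,\max_{x\in X}e(x).$$

**PROOF.** (a) At the integer point $2x^*-z$ we have $s_j\ge s_j(x^*)\ge0$, and $s_i\ge(2-q)t_i>0$ for $i\in I$. So this point is feasible, and $0\le e(2x^*-z)=-e(z)\le0$.

(b) For each $j\in J$ choose $x^j\in X$ with $s_j(x^j)=\sigma_j$. Put $\theta=(n+1)/M$, so that $\theta|J|\le1$. Consider the point

$$p=x^*+(x^*-z)+\theta\sum_{j\in J}(x^j-x^*).$$

It lies in $\operatorname{aff}X=\operatorname{aff}Y$. We check the hypothesis of Lemma 4.

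For $i\in I$, the function $s_i$ varies on $X$ by at most $t_i/(n+2)$. Therefore

$$s_i(p)\ge t_i-\frac{2t_i}{n+2}=\frac{nt_i}{n+2}\ge n\omega_i.$$

For $j\in J$,

$$s_j(p)=(2-\theta|J|)\,s_j(x^*)-s_j(z)+\theta\sum_{l\in J}s_j(x^l)\ \ge\ \theta\sigma_j-\frac{\sigma_j}{M}=\frac{n\sigma_j}{M}\ge n\omega_j.$$

Hence $p\in P_Z$, and $0\le e(p)=-e(z)+\theta\sum_{j\in J}e(x^j)$. ∎

We recall what is known about the number of all vertices. For the knapsack polytope, Morgan [19] and Brimkov [5] proved the upper bound

$$C(n)(\log Q)^{n-1}.\tag{4}$$

Veselov showed that this order is attained (see [21, Theorem 6]): for each $n$ there is $c(n)>0$ such that, for all large $\alpha$, some knapsack polytope with $a_1,\dots,a_n,b\le\alpha$ has at least $c(n)(\log\alpha)^{n-1}$ vertices.

We now replace $Q$ in (4) by $\kappa$, counting only the optimal points.

### 2.2. Bounds for the Number of Optimal Solutions

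**THEOREM 1.** *Let $f$ be differentiable and convex, with asymmetry at most $\kappa$, on an $n$-dimensional simplex $P$. The maximizers of $f$ on $P\cap\mathbb Z^n$ are exactly the integer points of a union of at most*

$$n^{O(n)}(\log\kappa)^{n-1}\tag{5}$$

*faces of $P_Z$. If $f$ is strictly convex, then (5) bounds the number of maximizers.*

The proof constructs a search forest, which will also serve as the algorithm.

Call a set $R\supset K$ an *enclosure* of $K$ if $\sup_R|g|\le2n(n+1)\sup_K|g|$ for every affine function $g$. In particular, $K$ is an enclosure of itself. Fix an enclosure $R(u,\rho)$ of each $K(u,\rho)$ and a number $\delta\in(0,1]$. Put

$$M=24n^2(n+1)^2\kappa^2,\qquad\Lambda=\lceil\log_qM\rceil=O(n\log(n\kappa)).$$

Choose a feasible point $u_0$. Let $\rho_0$ be the least positive integer such that

$$\rho_0\ge\nabla f(u_0)(v-u_0)+(\kappa+1)D(v,u_0)\quad\text{for all vertices }v\text{ of }P.\tag{6}$$

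The nodes of the forest are triples $(B,u,\rho)$, where $B$ is a box, $u$ is feasible and $\rho>0$. The roots are the triples $(B,u_0,\rho_0)$ with

$$H=\mathbb R^n,\quad I=\{i\},\quad t_i=q^{-l}\qquad\bigl(0\le i\le n,\ \ 1\le l\le\lceil\log_q(n+1)\rceil\bigr).$$

At a node, put $X=B\cap R(u,\rho)\cap\mathbb Z^n$. If $X\ne\emptyset$, define $\sigma_j$ and $Y$ by (3). Then use the first of the following rules that applies.

- **(R1)** If only one index $j$ is free, the node is a leaf. It outputs a minimizer of $s_j$ on $B\cap\mathbb Z^n$, provided this set is nonempty.
- **(R2)** If $\rho<\delta$ or $X=\emptyset$, the node is a leaf and outputs $u$.
- **(R3)** If $\operatorname{aff}Y=\operatorname{aff}X$, choose $z\in Y$. The node has the single child $(B,z,\rho/2)$.
- **(R4)** Otherwise the node has the following children, all with the same $u$ and $\rho$. If $Y\ne\emptyset$, one child replaces $H$ by $\operatorname{aff}Y$. For each $j\in J$ with $\sigma_j>0$ and each $l=1,\dots,\Lambda$, one child adds $j$ to $I$, with $t_j=\sigma_jq^{-l}$.

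The construction does not refer to any optimal solution.

**LEMMA 6.** *The number of leaves is bounded by (5), and every path from a root has at most $2n+1+\log(\rho_0/\delta)$ nodes. For each optimal solution $x^*$, with gap function $e$, some leaf outputs a feasible point $y$ with $e(y)<\delta$.*

**PROOF.** Along a path, (R3) is used at most $1+\log(\rho_0/\delta)$ times. In (R4) we have $\operatorname{aff}Y\subsetneq\operatorname{aff}X\subset H$, so $H$ is replaced at most $n$ times. A root has $n$ free indices, and (R1) stops when one is left. Hence an index is added to $I$ at most $n-1$ times. This bounds the length of the path.

A leaf is determined by its root and by the choices made in (R4). There are fewer than $4^n$ ways to interleave the two kinds of choice, and each addition to $I$ has at most $n\Lambda$ variants. So the number of leaves is at most

$$(n+1)\lceil\log_q(n+1)\rceil\,4^n(n\Lambda)^{n-1}=n^{O(n)}(\log\kappa)^{n-1}.$$

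Now fix $x^*$, and call a node *good* if $x^*\in B$ and $e(u)\le\rho$. By (1) and (2),

$$e(u_0)\le\nabla f(u_0)(x^*-u_0)+(\kappa+1)D(x^*,u_0).$$

The right side is convex in $x^*$, so (6) gives $e(u_0)\le\rho_0$. Also, some $s_i(x^*)$ lies in $[1/(n+1),1]$. Thus some root is good.

At a good node, Lemma 3 and the definition of an enclosure give

$$x^*\in X,\qquad\max_Xe\le12n(n+1)\kappa^2\rho.$$

If (R3) applies, Lemma 5(b) and the choice of $M$ give $e(z)\le\rho/2$, so the child is good. Suppose that (R4) applies. If $x^*\in Y$, the child with subspace $\operatorname{aff}Y$ is good. Otherwise $\sigma_j/M<s_j(x^*)\le\sigma_j$ for some $j\in J$, and one of the children adding $j$ is good.

Hence there is a good leaf. If it falls under (R1), its output has $e=0$ by Lemma 5(a), applied to $B\cap\mathbb Z^n$. If it falls under (R2), then $X\ne\emptyset$, so $e(u)\le\rho<\delta$. ∎

**PROOF OF THEOREM 1.** Take $R(u,\rho)=K(u,\rho)$. Choose $\delta$ below all positive numbers of the form $\nabla f(x)(x-y)$ with $x,y$ feasible. For each output $y$ that is optimal, put

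$$F_y=\{x\in P_Z:\ \nabla f(y)(y-x)=0\}.$$

By (2), applied with $y$ as the optimal solution, $F_y$ is a face of $P_Z$ and all its integer points are optimal. If $f$ is strictly convex, $y$ is its only integer point.

Let $x^*$ be any optimal solution. By Lemma 6 and the choice of $\delta$, some output $y$ has $e(y)=0$. By (2), $y$ is optimal and $D(y,x^*)=0$. Then (1) gives $D(x^*,y)=0$. Consequently $\nabla f(y)(y-x^*)=0$, that is, $x^*\in F_y$. ∎

Together with Lemma 1(a), this yields the following.

**COROLLARY 1.** *If $f$ is a polynomial of degree $d$ that is strictly convex on $\{x\ge0:ax\le b\}$, then (CKP) has at most $n^{O(n)}(\log d)^{n-1}$ optimal solutions.*

For fixed $n$ this order cannot be improved.

**THEOREM 2.** *For each $n$ there is $c'(n)>0$ with the following property. For all large $d$, some instance of (CKP), whose objective is a strictly convex polynomial of degree at most $d$ with integer coefficients, has at least $c'(n)(\log d)^{n-1}$ optimal solutions.*

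**PROOF.** Consider any knapsack polytope in $[0,\alpha]^n$, where $\alpha$ is a large integer. Let $V$ be its vertex set, so that $|V|\le(\alpha+1)^n$.

For $v\in V$, the system $w(x-v)\ge1$, taken over all feasible $x\ne v$, has a solution $w$. By Cramer's rule it has an integer solution with $|w_j|\le n!\,\alpha^n$. Put $g_v(x)=w(x-v)$ and $G=n\cdot n!\,\alpha^{n+1}$. Then

$$g_v(v)=0,\qquad\|\nabla g_v\|\le G,\qquad1\le g_v(x)\le G\quad\text{for feasible }x\ne v.\tag{7}$$

Let $k$ be the least even integer with $k\ge G\ln(4|V|)$. The polynomial $p_v=(1-g_v/G)^k$ is convex and equals 1 at $v$. At the other vertices its values lie in $[0,1/(4|V|)]$.

Put $T=2n\alpha^2$, and determine numbers $\lambda_v$ by

$$\sum_{v\in V}\lambda_vp_v(u)=T-\|u\|^2\qquad(u\in V).$$

The matrix of this system is the identity plus a nonnegative matrix with row sums at most $1/4$. The right sides lie in $[T/2,T]$. So there is a unique rational solution, with $|\lambda_v|\le4T/3$ and hence $\lambda_v\ge T/2-T/3>0$.

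The polynomial $f=\|x\|^2+\sum_v\lambda_vp_v$ is therefore strictly convex. It equals $T$ at every vertex, so every vertex is optimal. Its degree is at most $\alpha^{n+2}$ for large $\alpha$. Clear the denominators, and take Veselov's polytope for $\alpha=\lfloor d^{1/(n+2)}\rfloor$. ∎

The same construction applies to every knapsack polytope, with $\alpha$ of order $Q$. Thus Corollary 1 contains the bound (4), apart from the value of $C(n)$.

## 3. THE ALGORITHM

We now turn the forest of Section 2.2 into an algorithm. The simplex $P$ is rational and $\kappa$ is a given integer. The length $L$ counts both, together with any description of $f$ that is supplied. We assume:

**(A)** The function $f$ takes integer values at the feasible points. For rational $x\in P$, an oracle returns $f(x)$ and $\nabla f(x)$ as rational numbers, whose length is bounded by a fixed polynomial in $L$ and the length of $x$.

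The sets $K(u,\rho)$ need not be polyhedra, so we first replace them by parallelepipeds.

**LEMMA 7.** *For a feasible $u$ and a rational $\rho\ge1$, a rational parallelepiped that is an enclosure of $K(u,\rho)$ can be computed in time polynomial in $L$ and the length of $\rho$.*

**PROOF.** Write $K=K(u,\rho)$. Let $A$ be the maximum of $D(v,u)+|\nabla f(u)(v-u)|$ over the vertices $v$ of $P$. By convexity,

$$u+\frac{1}{1+A}(P-u)\subset K\subset P.$$

So we know radii, of polynomial length, of a ball inside $K$ and of a ball around it.

A rational point $x\notin K$ either violates one of the linear inequalities defining $K$, or lies in $P$ and has $D(x,u)>\kappa\rho$. In the second case $\nabla f(x)-\nabla f(u)$ is the normal of a separating hyperplane.

For a convex body given by such radii and a separation oracle, [9, Theorem 4.6.1] computes in polynomial time a rational ellipsoid $o+E$, with centre $o$, such that

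$$o+\frac{1}{(n+1)\sqrt n}E\subset K\subset o+E.$$

Write $E=\{x:\sum_{i=1}^n\gamma_i\ell_i(x)^2\le1\}$, with rational linear forms $\ell_i$ and rational $\gamma_i>0$. Choose powers of two $r_i$ with $1\le\gamma_ir_i^2\le4$, and let

$$R=\{x:\ |\ell_i(x-o)|\le r_i\text{ for all }i\}.$$

Then $o+E\subset R\subset o+2\sqrt n\,E$. For an affine function $g$, the maximum of $|g|$ on $o+\lambda E$ is $|g(o)|+\lambda\beta$, where $\beta\ge0$ does not depend on $\lambda$. Hence $\max_R|g|\le2n(n+1)\max_K|g|$. ∎

The algorithm has three steps.

1. Find a feasible point $u_0$ by integer programming, or report that there is none. For (CKP) take $u_0=0$. Compute $\rho_0$ from (6).
2. Traverse the forest defined by (R1)–(R4) with $\delta=1$. Whenever $X$ is needed, use the enclosure of Lemma 7.
3. Return an output with the largest value of $f$.

**THEOREM 3.** *Let $f$ be differentiable and convex on a rational $n$-dimensional simplex $P$, with asymmetry at most $\kappa$, and assume (A). The algorithm maximizes $f$ on $P\cap\mathbb Z^n$ in deterministic time*

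$$n^{O(n)}(\log\kappa)^{n-1}L^{O(1)}.$$

*The exponent of $L$ depends neither on $n$ nor on $\kappa$.*

**PROOF.** By Lemma 6 and (2), some output $y$ satisfies $f(x^*)-f(y)\le e(y)<1$. Both values are integers, so $y$ is optimal.

Since $\log\rho_0=L^{O(1)}$, Lemma 6 bounds the number of nodes by $n^{O(n)}(\log\kappa)^{n-1}L^{O(1)}$. It remains to show that each node takes time $n^{O(n)}L^{O(1)}$.

The data of every node have polynomial length. Indeed, $u$ is feasible, and $\rho\ge1/2$ is $\rho_0$ divided by a power of two. The subspace $H$ is $\mathbb R^n$ or is spanned by feasible points. Each $t_i$ has the form $\sigma q^{-l}$, where $l\le\Lambda$ and $\sigma$ is 1 or a value of $s_i$ at a feasible point. Finally, $R(u,\rho)$ is computed afresh from $u$ and $\rho$, and only when $\rho\ge1$.

Thus $B\cap\mathbb Z^n$, $X$ and $Y$ are the sets of integer points of rational polytopes with descriptions of polynomial length. Rule (R1), each emptiness test and each $\sigma_j$ require one integer linear program.

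To find the affine hull of $X$ or $Y$, start from one of its points. Maximize and minimize over the set each of the at most $n$ linear forms defining the affine hull of the points found so far. This either confirms the hull or supplies a point that raises its dimension.

Altogether a node requires $O(n^2)$ integer linear programs in $n$ variables. Each is solved in time $n^{O(n)}L^{O(1)}$ by [15]. ∎

**COROLLARY 2.** *Let $f$ be a polynomial of degree at most $d$, where $d\ge2$, given by its nonzero monomials with integer coefficients. If $f$ is convex on $\{x\ge0:ax\le b\}$, then (CKP) can be solved in time $n^{O(n)}(dL)^{O(1)}$.*

**PROOF.** Append $d$ to the input in unary, so that (A) holds and the oracle runs in polynomial time. Take $\kappa=d^2$ by Lemma 1(a), and use $(\ln d)^{n-1}\le(n-1)!\,d$. ∎

Other polytopes are handled by covering them with simplices, as Chirkov did for counting vertices (see [21]).

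**COROLLARY 3.** *Theorem 3 and Corollary 2 hold for any bounded rational polyhedron $P\subset\mathbb R^n$ given by $m$ inequalities, with the hypotheses on $f$ imposed on $P$ and the running times multiplied by $m^{\lfloor n/2\rfloor}$.*

**PROOF.** Parametrize the integer points of $\operatorname{aff}P$ by means of the Hermite normal form. This preserves convexity and (1), so we may assume that $P$ is full-dimensional. In dimension at most 1 it suffices to compare the two extreme feasible points.

Increase the $i$-th right-hand side by $\eta^i$, where $\eta>0$ is small and is treated symbolically. The new polytope is simple. By the upper bound theorem [18] it has at most $2m^{\lfloor n/2\rfloor}$ vertices, and pivoting lists them in polynomial time per vertex. Each vertex belongs to $n!$ maximal chains of faces.

Choose one vertex in every face, and for each maximal chain take the convex hull of its $n+1$ chosen vertices. These sets cover the polytope, since each face is covered by the cones from its chosen vertex over its facets.

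Letting $\eta\to0$ gives at most $2\,n!\,m^{\lfloor n/2\rfloor}$ possibly degenerate simplices with union $P$. The degenerate ones may be dropped, because the union of the others is closed and dense in $P$. Apply Theorem 3 to each remaining simplex. ∎

In particular, equality constraints and upper bounds on the variables in (CKP) do not change the form of the running time. Herrmann [12] recalls Lokshtanov's question whether integer quadratic minimization is fixed-parameter tractable in $n+m$. Corollary 3 gives a positive answer for concave objectives, and does so in every degree. By [12], in the bounded form noted in [2], the factor $m^{\lfloor n/2\rfloor}$ cannot be replaced by a fixed power of $m$ unless FPT = W[1].

Next we show that the factor $(\log\kappa)^{n-1}$ is inherent in the oracle model.

**THEOREM 4.** *Fix $n$. For every large $\kappa$ there is a knapsack inequality of length $O(\log\kappa)$ with the following property. Any deterministic algorithm that solves (CKP) for all convex objectives satisfying (1) and (A), and knows them only through the oracle, makes $\Omega((\log\kappa)^{n-1})$ calls in the worst case.*

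**PROOF.** Take Veselov's polytope for $\alpha=\lfloor\kappa^{1/(3n+5)}\rfloor$, with $V$, $g_v$, $G$ and $T$ as in the proof of Theorem 2. Writing $t_+=\max(t,0)$, put

$$F(x)=9\|x\|^2+9\sum_{v\in V}\bigl(T-\|v\|^2\bigr)\bigl(1-g_v(x)\bigr)_+^2,$$

$$f_v(x)=F(x)+\bigl(1-4\|x-v\|^2\bigr)_+^2\qquad(v\in V).$$

By (7), $F=9T$ on $V$ and $F<9T$ at all other feasible points. Hence $v$ is the only optimal solution for $f_v$.

Each $f_v$ is $C^1$ and piecewise polynomial of degree at most 4, with integer coefficients of length $O(\log\kappa)$. So it satisfies (A). Along a line of unit speed, the last term of $f_v$ has second derivative between $-16$ and $32$. The second derivative of $f_v$ therefore lies between $2$ and $50+18|V|TG^2$. The latter number is at most $\alpha^{3n+5}\le\kappa$ for large $\alpha$. Thus $f_v$ is convex and, by Lemma 1(b), satisfies (1).

Outside the open ball of radius $1/2$ about $v$, the functions $f_v$ and $F$ have the same values and gradients. These balls are disjoint. Answer all calls according to $F$. After fewer than $|V|-1$ calls, two of the balls contain no queried point. The answers are then consistent with two functions $f_v$ having different optimal solutions. ∎

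Since $L=O(\log\kappa)$ in these instances, the exponent $n-1$ in Theorem 3 can be lowered by at most an additive constant.

Finally, the same forest gives an approximation that needs no assumption on the asymmetry.

**COROLLARY 4.** *Let $P$ be a rational $n$-dimensional simplex containing an integer point, and let $\varepsilon\in(0,1/2]$ be a rational number included in the input. In time $n^{O(n)}(\log(1/\varepsilon))^{n-1}L^{O(1)}$ one can compute a set $W$ of at most $n^{O(n)}(\log(1/\varepsilon))^{n-1}$ feasible points such that*

$$\max_Wf\ \ge\ \max_{P\cap\mathbb Z^n}f-\varepsilon\,\Gamma\operatorname{diam}P_Z$$

*for every convex function $f$ on $P$ with Lipschitz constant $\Gamma$. The set $W$ does not depend on $f$.*

**PROOF.** Build the forest with $M=n(n+1)/\varepsilon$ and $X=B\cap\mathbb Z^n$, omitting $u$ and $\rho$. A node with $X=\emptyset$ has no output. A node to which (R3) applies becomes a leaf and outputs $z$. Let $W$ be the set of outputs. The bounds on $|W|$ and on the time follow as in Lemma 6 and Theorem 3.

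Let $c$ be a unit vector, let $x^*$ be a feasible maximizer of $cx$, and put $e(x)=c(x^*-x)$. As in Lemma 6, some leaf has $x^*\in B$. By Lemma 5 its output $y$ satisfies $e(y)\le\varepsilon\operatorname{diam}P_Z$.

This holds for every $c$, so each point of $P_Z$ is within $\varepsilon\operatorname{diam}P_Z$ of $\operatorname{conv}W$. The claim follows, because $f\le\max_Wf$ on $\operatorname{conv}W$. ∎
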